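# EXCEPTIONAL FAMILIES OF ELEMENTS AND THE GROWTH OF NONCOMPACTNESS ON UNBOUNDED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a closed convex set $C\ni0$ in a Banach space, and let $k_T(R)$ be its set-contraction constant on the ball of radius $R$. We prove that if $C$ is directionally bounded and $\limsup_{R\to\infty}R(1-k_T(R))>0$, then $T$ has a fixed point and no exceptional family of elements. On every other closed convex set there is a completely continuous nonexpansive self-mapping without fixed points. The rate $1/R$ cannot be improved, even for norms arbitrarily close to a Hilbert norm, although for a Hilbert norm it is enough that $T$ be condensing. The existence result follows from an alternative theorem for accretive operators with a range condition, in which no compactness is assumed.

*2020 Mathematics Subject Classification.* 47H08, 47H09, 47H10, 47J20.

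*Key words and phrases.* Exceptional family of elements, $k$-set field, directionally bounded set, accretive operator, variational inequality.

## 1. Introduction

Isac and Cojocaru [5], extending [6], proved that a variational inequality defined by a $k$-set field $I-T$ on an unbounded closed convex set has a solution or an *exceptional family of elements* (EFE). They then excluded such families by various sign and coercivity conditions. The hypothesis $k<1$ is used only in the first step, on one ball at a time. We ask whether it can also perform the second step. *On which sets does a bound on the noncompactness of $T$ exclude exceptional families, and how close to $1$ may $k$ come on large balls?*

Some restriction on $T$ is needed, because every unbounded closed convex set carries completely continuous, fixed point free self-mappings with Lipschitz constant arbitrarily close to $1$ (Proposition 6.3). We therefore consider nonexpansive mappings and, more generally, accretive operators.

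For nonexpansive mappings the following is known. Ray [17] showed that no unbounded closed convex subset of a Hilbert space has the fixed point property. Japón and Laguna-Ricart [7] recently found an unbounded set which has it, in a renorming of $\ell_2$. The existence theorems of [8], [10] and [16] impose metric conditions on the mapping at infinity. Reich [18], in reflexive spaces, and Shafrir [19], in general, characterized the sets on which every nonexpansive self-mapping has *approximate* fixed points. These are the directionally bounded sets, and every infinite dimensional Banach space contains unbounded ones [14].

We prove that the same sets answer our question (Theorem 5.1). On them, a nonexpansive self-mapping whose set-contraction constant $k_T(R)$ on the ball of radius $R$ satisfies

$$\limsup_{R\to\infty}R\,(1-k_T(R))>0\tag{1.1}$$

has no EFE and has an exact fixed point. No weaker rate suffices in general (Theorem 6.1). In particular, this is a fixed point theorem for $k$-set contractions which does not extend to condensing mappings.

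The main tool (Theorem 4.3) concerns horofunctions. In finite dimensions every horofunction decreases at unit speed in some direction, and this fact underlies the criteria of Lemmens, Lins and Nussbaum [12] and of Lins [13]. In infinite dimensions a horofunction may be constant. We bound the loss of speed by the growth rate of the measure of noncompactness of the sets of approximate solutions. This also extends a finite dimensional surjectivity criterion of [13] to nonexpansive $k$-set contractions of reflexive spaces (Theorem 5.4).

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $B_R$ is its closed ball of radius $R$ about $0$, and $C\subset X$ is closed and convex. After a translation we assume that $0\in C$.

We write $\alpha$ for the Kuratowski measure of noncompactness and use its standard properties [1]. Consider a continuous mapping $S$ which is bounded on bounded sets. It is a *$k$-set contraction* if $\alpha(S(U))\le k\alpha(U)$ for all bounded $U$, where always $0\le k<1$. It is *completely continuous* if $k=0$, and *condensing* if $\alpha(S(U))<\alpha(U)$ whenever $\alpha(U)>0$.

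**Definition 2.1.** An *EFE* for $S\colon C\to C$ is a family $\{x_r\}_{r>0}\subset C$ such that $\|x_r\|\to\infty$ as $r\to\infty$ and $Sx_r=\mu_rx_r$ with $\mu_r>1$.

This contains [5, Definition 4.1]. Indeed, let $\Omega$ be a nonempty closed convex subset of a Hilbert space $H$, with projection $P_\Omega$ and normal cone $N_\Omega$. The condition $Tx_r-\mu_rx_r\in N_\Omega(\mu_rx_r)$ used there means that $P_\Omega Tx_r=\mu_rx_r$. So one takes $S=P_\Omega T$ and $C=\overline{\rm co}(\Omega\cup\{0\})$. The fixed points of $S$ are the solutions of the variational inequality $\mathrm{VI}(\Omega,I-T)$.

The next lemma is the classical Leray–Schauder alternative.

**Lemma 2.2.** *A condensing mapping $S\colon C\to C$ has a fixed point or an EFE.*

*Proof.* The composition of $S$ with the radial retraction onto $B_r$ is a condensing self-mapping of $C\cap B_r$. By Sadovskii's theorem it has a fixed point $x_r$. If $\|Sx_r\|\le r$, then $Sx_r=x_r$. Otherwise $\|x_r\|=r$ and $Sx_r=\mu_rx_r$ with $\mu_r>1$. □

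**Definition 2.3.** An *accretive operator on $C$* is a set $A\subset C\times X$ such that, for every $\lambda>0$:

(a) $\|x-x'\|\le\|x-x'+\lambda(y-y')\|$ for all $(x,y),(x',y')\in A$;

(b) every $p\in C$ can be written as $p=x+\lambda y$ with $(x,y)\in A$.

The point $x$ in the range condition (b) is unique and is denoted by $J_\lambda p$.

One example is $A=I-T$ with $T\colon C\to C$ nonexpansive, where (b) follows from the contraction principle. Another is $A=f+N_\Omega$ with $f\colon H\to H$ continuous and monotone, where (b) is the solvability of a strongly monotone variational inequality [9].

We put

$$\tau=\inf\{\|y\|:(x,y)\in A\},\qquad F_\delta=\{x:(x,y)\in A\text{ for some }y\in B_\delta\}.$$

For $(a,b)\in A$ and $p\in C$, condition (a) gives

$$\|J_\lambda p-a\|\le\|p-a-\lambda b\|\le\|p-a\|+\lambda\|b\|.\tag{2.1}$$

Hence $\|p-J_\lambda p\|\le2\|p-a\|+\lambda\|b\|$, and so

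$$J_\lambda p\in F_\delta\quad\text{whenever}\quad\|b\|+2\|p-a\|/\lambda\le\delta.\tag{2.2}$$

**Definition 2.4.** The operator $A$ satisfies *condition* (B) if $\tau=0$ and $F_\delta$ is bounded for some $\delta>0$.

We say that $X$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point. Uniformly convex spaces have this property, and a proof for all reflexive spaces is announced in [15]. Part (b) below is essentially [8, Theorem 2.4].

**Lemma 2.5.** *Let $A$ be an accretive operator on $C$ satisfying* (B).

(a) *If $A=I-T$ with $T\colon C\to C$ nonexpansive, then $T$ has no EFE.*

(b) *If $X$ has the fixed point property, then $A$ has a zero.*

*Proof.* Take $\delta>0$ with $F_\delta$ bounded, and $(a,b)\in A$ with $\|b\|<\delta$.

(a) An EFE would satisfy $x_r=J_{\lambda_r}0$ with $\lambda_r=1/(\mu_r-1)$. By (2.1), $\lambda_r\to\infty$. Then (2.2) gives $x_r\in F_\delta$ for large $r$, which is impossible.

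(b) By (2.2), $J_1(F_\delta)\subset F_\delta$. The mapping $J_1$ is nonexpansive, so it preserves the nonempty bounded closed convex set

$$\{x\in C:\limsup_n\|x-J_1^na\|\le\operatorname{diam}F_\delta\}.$$

A fixed point of $J_1$ is a zero of $A$. □

## 3. The slope of a convex function at infinity

Let $\Gamma$ be the set of convex $1$-Lipschitz functions $h\colon C\to\mathbb R$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *horofunction* of a sequence with $\|x_n\|\to\infty$ is the element of $\Gamma$ given by

$$h(x)=\lim_{\mathcal U}\,(\|x-x_n\|-\|x_n\|).$$

For $h\in\Gamma$, $a\in C$ and $s>0$ let

$$m_a(s)=\sup\{h(a)-h(x):x\in C,\ \|x-a\|\le s\}.$$

The ratio $m_a(s)/s$ lies in $[0,1]$, and by convexity it is nonincreasing in $s$. Its limit as $s\to\infty$ does not depend on $a$, since $m_{a'}(s)\le m_a(s+d)+d$ for $d=\|a-a'\|$. We call this limit the *slope* $\sigma(h)$. Thus

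$$m_a(s)\ge\sigma(h)s\quad\text{for all }a\in C,\ s>0.\tag{3.1}$$

**Definition 3.1** ([19]). A *directional curve* in $C$ is a $1$-Lipschitz mapping $\gamma\colon[0,\infty)\to C$ such that $\|\gamma(t)\|\ge t-\beta$ for some $\beta\ge0$ and all $t$. The set $C$ is *directionally bounded* if it contains no such curve.

By the triangle inequality this agrees with Shafrir's formulation, in which $t-s-\|\gamma(t)-\gamma(s)\|$ is nonnegative and bounded for $t\ge s$. The last assertion of the next lemma is also due to him.

**Lemma 3.2.** (a) *$C$ is directionally bounded if and only if $\sigma(h)<1$ for every $h\in\Gamma$.*

(b) *Let $X$ be reflexive. For every $h\in\Gamma$ there is $u\in X$ such that*

$$x+tu\in C\quad\text{and}\quad h(x+tu)\le h(x)-\sigma(h)t\qquad(x\in C,\ t\ge0).$$

*In particular, if $C$ contains no half-line, then all slopes vanish and $C$ is directionally bounded.*

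*Proof.* (a) Let $\gamma$ be a directional curve. The quantity $\|x-\gamma(t)\|-t$ is nonincreasing in $t$ and bounded below. Its limit $h(x)$ defines an element of $\Gamma$ with $h(\gamma(s))\le-s$, so $\sigma(h)=1$.

Conversely, let $\sigma(h)=1$. By (3.1) there are points $a_0=0,a_1,a_2,\dots$ of $C$ with $\|a_{i+1}-a_i\|\le1$ and $h(a_{i+1})\le h(a_i)-1+2^{-i}$. Then $\|a_n\|\ge h(0)-h(a_n)\ge n-2$. Hence the polygonal curve with $\gamma(n)=a_n$ is directional.

(b) By (3.1) choose $x_n\in C\cap B_n$ with $h(x_n)\le h(0)-\sigma(h)n+1$. Along a subsequence, $x_n/n$ converges weakly to some $u$. For $n\ge t$ the points $(1-t/n)x+(t/n)x_n$ lie in $C$, and along the subsequence they converge weakly to $x+tu$. The assertion follows because $C$ is weakly closed and $h$ is convex and weakly lower semicontinuous. If $C$ contains no half-line, then $u=0$, and so $\sigma(h)=0$. □

## 4. An alternative theorem for accretive operators

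The idea of applying $\alpha$ to sets of approximate solutions goes back to Furi and Vignoli [3]. We use it at large scale.

**Definition 4.1.** For an accretive operator $A$ on $C$ we put

$$\kappa_\delta=\liminf_{R\to\infty}\frac{\alpha(F_\delta\cap B_R)}{R},\qquad\kappa(A)=\inf_{\delta>0}\kappa_\delta,$$

with the convention $\alpha(\emptyset)=0$.

**Lemma 4.2.** *Suppose that $\tau=0$. Let $(x_n,y_n)\in A$ satisfy $\|x_n\|\to\infty$ and $\limsup\|y_n\|\le M<\infty$, and let $h$ be the horofunction of $(x_n)$. Then*

$$\sigma(h)+\kappa_\delta\ge1-\frac{3M}{\delta}\quad\text{for every }\delta>0.$$

*Proof.* Fix $\delta>0$ and $0<\varepsilon<1$. Choose $(a,b)\in A$ with $\|b\|\le\varepsilon\delta/3$. Given $s>0$, put

$$\lambda=3s/\delta,\qquad R=\|a\|+(1+\varepsilon)s.$$

For all $n$ with $\|x_n-a\|\ge s$, let $p_n$ be the point of the segment $[a,x_n]$ at distance $s$ from $a$, and let $q_n=J_\lambda p_n$. Applying (2.1) to the pairs $(a,b)$ and $(x_n,y_n)$, we obtain

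$$\|q_n-a\|\le(1+\varepsilon)s,\qquad\|q_n-x_n\|\le\|a-x_n\|-s+\lambda\|y_n\|.\tag{4.1}$$

Since $\|b\|+2s/\lambda\le\delta$, relations (2.2) and (4.1) give $q_n\in F_\delta\cap B_R$.

Let $d>\alpha(F_\delta\cap B_R)$, and cover $F_\delta\cap B_R$ by finitely many sets of diameter at most $d$. One of them contains $q_n$ for all $n$ in some set $N\in\mathcal U$. Let $q$ be one of these points $q_n$. Then

$$\|q-x_n\|\le d+\|a-x_n\|-s+\lambda\|y_n\|\qquad(n\in N),$$

so that $h(q)\le h(a)+d-s+\lambda M$. Since $q\in C$ and $\|q-a\|\le(1+\varepsilon)s$, we conclude that

$$m_a((1+\varepsilon)s)+\alpha(F_\delta\cap B_R)\ge s\Big(1-\frac{3M}{\delta}\Big).$$

Divide by $R$ and let $s\to\infty$. This gives $\sigma(h)+\kappa_\delta\ge(1-3M/\delta)/(1+\varepsilon)$. Finally let $\varepsilon\to0$. □

**Theorem 4.3.** *Let $A$ be an accretive operator on $C$. At least one of the following holds:*

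(a) *$A$ satisfies* (B);

(b) *there is $h\in\Gamma$ with $h\circ J_\lambda\le h$ for all $\lambda>0$ and $\sigma(h)\ge1-\kappa(A)$.*

*If $\kappa(A)<1$, then exactly one of them holds.*

*Proof.* Suppose that (B) fails and $\tau=0$. Then there are $(x_n,y_n)\in A$ with $\|x_n\|\to\infty$ and $y_n\to0$. By (2.1), the horofunction $h$ of $(x_n)$ satisfies $h\circ J_\lambda\le h$. Lemma 4.2 with $M=0$ gives $\sigma(h)\ge1-\kappa(A)$.

For $\tau>0$ we adapt the argument of Kohlberg–Neyman [11] and Gaubert–Vigeral [4]. Put $x_n=J_n0$. Then $(x_n,-x_n/n)\in A$, so $\|x_n\|\ge n\tau$. For $p\in C$ and $n>\lambda$, the first inequality of (2.1) yields

$$\|J_\lambda p-x_n\|\le\Big\|\Big(1-\frac\lambda n\Big)(p-x_n)+\frac\lambda np\Big\|\le\|p-x_n\|-\lambda\tau+\frac{2\lambda\|p\|}{n}.$$

Hence the horofunction of $(x_n)$ satisfies $h(J_\lambda p)\le h(p)-\lambda\tau$. For $(a,b)\in A$ we have $\|J_\lambda a-a\|\le\lambda\|b\|$, and therefore $m_a(\lambda\|b\|)\ge\lambda\tau$ for all $\lambda>0$. Thus $\sigma(h)\ge\tau/\|b\|$. Letting $\|b\|$ approach $\tau$, we get $\sigma(h)=1$.

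To prove the last assertion, suppose that (B) holds, with $F_\delta$ bounded, and that $h\in\Gamma$ satisfies $h\circ J_\lambda\le h$ for all $\lambda$. For each $p\in C$, (2.2) gives $J_\lambda p\in F_\delta$ when $\lambda$ is large. So $h(p)\ge\inf_{F_\delta}h>-\infty$, and $\sigma(h)=0$. This excludes (b) when $\kappa(A)<1$. □

**Corollary 4.4.** *Let $A$ be an accretive operator on $C$.*

(a) *If $C$ is directionally bounded, then* (B) *holds if and only if $\kappa(A)=0$.*

(b) *If $X$ is reflexive and $C$ contains no half-line, then either* (B) *holds or $\kappa(A)\ge1$.*

*Proof.* Condition (B) clearly implies $\kappa(A)=0$. The rest follows from Theorem 4.3 and Lemma 3.2. □

**Remark 4.5.** In case (b), $\kappa$ takes no value in $(0,1)$. The constant $1$ is optimal for the class of reflexive spaces. Indeed, the zero operator on $\{x\in\ell_p:0\le x_i\le1\}$, $1<p<\infty$, fails (B) and has $\kappa\le2^{1/p}$.

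**Corollary 4.6.** *Let $X$ be reflexive with the fixed point property, and let $C$ contain no half-line. Then every accretive operator on $C$ with $\kappa(A)<1$ has a zero. In particular, a nonexpansive $T\colon C\to C$ has a fixed point if*

$$\liminf_{R\to\infty}\frac{\alpha(T(C\cap B_R))}{R}<1.$$

*Proof.* Apply Corollary 4.4(b) and Lemma 2.5(b). For $A=I-T$, note that $F_\delta\cap B_R\subset T(C\cap B_R)+B_\delta$. □

## 5. Sets on which noncompactness bounds exclude exceptional families

For a nonexpansive $T\colon C\to C$, let $k_T(R)$ be the least number $k\in[0,1]$ such that $\alpha(T(U))\le k\alpha(U)$ for all $U\subset C\cap B_R$. This function is nondecreasing. So (1.1) implies that $k_T(R)<1$ for all $R$, and then $T$ is condensing.

For $A=I-T$, the set $U=F_\delta\cap B_R$ is contained in $T(U)+B_\delta$. Therefore

$$(1-k_T(R))\,\alpha(F_\delta\cap B_R)\le2\delta.\tag{5.1}$$

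**Theorem 5.1.** *For a closed convex set $C\ni0$ in a Banach space the following are equivalent:*

(a) *$C$ is directionally bounded;*

(b) *every nonexpansive $T\colon C\to C$ satisfying* (1.1) *has no EFE and has a nonempty compact set of fixed points;*

(c) *every nonexpansive $k$-set contraction $T\colon C\to C$ satisfies $\|x-Tx\|\to\infty$ as $\|x\|\to\infty$ in $C$;*

(d) *every completely continuous nonexpansive $T\colon C\to C$ has a fixed point.*

*Proof.* (a)⇒(b). Choose $c>0$ such that $R(1-k_T(R))\ge c$ for arbitrarily large $R$. By (5.1), $\kappa_\delta\le2\delta/c$, so $\kappa(I-T)=0$. Corollary 4.4(a) gives (B). Hence $T$ has no EFE by Lemma 2.5(a), and it has a fixed point by Lemma 2.2. The fixed point set is closed, bounded and equal to its image under the condensing mapping $T$. Thus it is compact.

(a)⇒(c). By the preceding paragraph, $\tau=0$. By (5.1), $\kappa_\delta=0$ for *every* $\delta>0$. Suppose that some $F_M$ contains a sequence with $\|x_n\|\to\infty$. Lemma 4.2, with $\delta\to\infty$, shows that its horofunction has slope $1$. This contradicts Lemma 3.2(a).

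The implication (b)⇒(d) is immediate. It remains to show that (c) and (d) both fail when $C$ contains a directional curve $\gamma$. We use Shafrir's construction [19], namely

$$Tx=\gamma(\|x\|+\beta+1).$$

This mapping is nonexpansive and completely continuous, and $\|Tx\|\ge\|x\|+1$. So (d) fails. The orbit $(T^n0)$ is unbounded while $\|T^n0-T^{n+1}0\|\le\|T0\|$, so (c) fails too. □

Part (c) allows bounded perturbations, which need not be nonexpansive.

**Corollary 5.2.** *Let $C$ be directionally bounded and let $T\colon C\to C$ be a nonexpansive $k$-set contraction. If $S\colon C\to C$ satisfies $G=\sup_C\|Sx-Tx\|<\infty$, then $S$ has no EFE. If $S$ is also condensing, it has a fixed point.*

*Proof.* If $Sx=\mu x$ with $\mu>1$, then $\|x-Sx\|=\|Sx\|-\|x\|\le G+\|T0\|$. Hence $\|x-Tx\|\le2G+\|T0\|$. By Theorem 5.1(c), such points $x$ form a bounded set. The last assertion follows from Lemma 2.2. □

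**Corollary 5.3.** *Let $\Omega$ be a nonempty closed convex subset of a Hilbert space $H$ containing no half-line, and let $T\colon H\to H$ be a $k$-set contraction. Suppose that $T-T_0$ has bounded range for some nonexpansive $k_0$-set contraction $T_0\colon H\to H$. Then the field $I-T$ has no EFE with respect to $\Omega$ in the sense of* [5]*, and $\mathrm{VI}(\Omega,I-T)$ is solvable.*

*Proof.* Fix $x_0\in\Omega$. The set $C=\overline{\rm co}(\Omega\cup\{0\})$ lies within distance $\|x_0\|$ of $\Omega$. If it contained a half-line with direction $u$, there would be $z_n\in\Omega$ with $z_n/n\to u$. Then $x_0+tu=\lim_n((1-t/n)x_0+(t/n)z_n)\in\Omega$ for all $t\ge0$, which is excluded. So $C$ is directionally bounded by Lemma 3.2(b). Apply Corollary 5.2 to $P_\Omega T_0$ and $S=P_\Omega T$. □

Lemma 4.2 is also useful on the whole space. In finite dimensions the next theorem is part of [13, Theorem 3.1], where it is attributed to Hochart. For arbitrary nonexpansive mappings it fails in $\ell_2$, by [13, Example 3.11].

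**Theorem 5.4.** *Let $X$ be reflexive and let $T\colon X\to X$ be a nonexpansive $k$-set contraction. Then $I-T$ is surjective if and only if $\|x-Tx\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Suppose that $\|x-Tx\|\to\infty$, and let $w\in X$. The estimate in the proof of Corollary 5.2 shows that $T+w$ has no EFE. So it has a fixed point, and $w$ lies in the range of $I-T$.

Conversely, let $I-T$ be surjective, so that $\tau=0$. Suppose that some $F_M$ contains a sequence with $\|x_n\|\to\infty$. By (5.1) and Lemma 4.2, its horofunction $h$ has slope $1$. Moreover $h(Tx)\le h(x)+M$, because $\|Tx-x_n\|\le\|x-x_n\|+M$. Take $u$ from Lemma 3.2(b) and solve $x-Tx=(M+1)u$. Then

$$h(x)=h(Tx+(M+1)u)\le h(Tx)-M-1\le h(x)-1,$$

which is absurd. □

**Example 5.5.** Reflexivity cannot be omitted in Theorem 5.4. For $x\in\ell_1$ and $t\in\mathbb R$ put

$$\varphi(x)=\sum_{i\ge1}(1-|1-x_i|),\qquad\gamma(t)=\big(\min\{1,(t-i+1)^+\}\big)_{i\ge1}.$$

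Here $-\varphi$ is the function of [13, Example 2.3]. Both mappings are $1$-Lipschitz, so $T=\gamma\circ\varphi$ is nonexpansive and completely continuous. It fixes every $\gamma(t)$, since $\varphi(\gamma(t))=t^+$.

For $w\ne0$, the continuous function $\varphi(\gamma(t)+w)-t$ tends to $+\infty$ as $t\to-\infty$, and to $-\|w\|$ along the positive integers. At a zero $t$ of this function, $x=\gamma(t)+w$ solves $x-Tx=w$. Thus $I-T$ is surjective, although the fixed point set of $T$ is unbounded. This also shows that conditions (b) and (c) of [13, Theorem 3.7] are not equivalent in every Banach space, a point left open there.

## 6. Sharpness of the hypotheses

We first show that no rate weaker than (1.1) suffices. Write $|\cdot|$ for the norm of $\ell_2$. For $0<\eta\le1$, let $X_\eta$ be $\mathbb R\times\ell_2$ with the norm

$$\|(z,y)\|=\eta|z|+\sqrt{z^2+|y|^2}.$$

It lies between the Hilbert norm and $1+\eta$ times that norm.

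**Theorem 6.1.** *Let $0<\eta\le1$, and let $\omega$ be a positive function with $\omega(R)\to0$ as $R\to\infty$. There are a directionally bounded closed convex set $C\ni0$ in $X_\eta$ and a nonexpansive $T\colon C\to C$ without fixed points such that $k_T(R)<1$ for all $R$ and*

$$k_T(R)\le1-\frac{\omega(R)}{R}\quad\text{for all large }R.$$

*In particular, $T$ is condensing and has an EFE.*

*Proof.* Choose numbers $L_0=0$ and $L_n\ge L_{n-1}+1$ such that $\omega(R)\le\eta4^{-n-3}$ whenever $R\ge L_n$ and $n\ge1$. Let $g$ be the piecewise linear function on $[0,\infty)$ with nodes $g(L_n)=\frac124^{-n-1}$. It is positive, decreasing, $\frac12$-Lipschitz and at most $\frac18$. Moreover,

$$\eta g(R)\ge2\omega(R)\quad\text{for }R\ge L_1.\tag{6.1}$$

Put $v=(2^{-n})_{n\ge1}$ and $\ell(y)=\langle v,y\rangle$, and note that $|v|\le1$. Define

$$K=\{y\in\ell_2:0\le y_n\le2^nL_n+2^{-n}\text{ for all }n\ge1\},$$

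$$C=\{(z,y):y\in K,\ 0\le z\le\ell(y)\}.$$

The set $C$ is closed and convex. Along a half-line in $C$ each coordinate $y_n$ would be constant, and then so would $z$. Hence $C$ contains no half-line, and it is directionally bounded by Lemma 3.2(b).

Let $Qw=w/\max\{1,|w|\}$ be the projection onto the unit ball of $\ell_2$. Define $T(z,y)=(z',y')$ by

$$z'=z+g(z),\qquad w=P_K(y+v),\qquad y'=w-\eta g(z)Qw.$$

Since $z'>z$, there is no fixed point.

*$T$ maps $C$ into $C$.* We have $y'\in[0,w]\subset K$. Let $L=\ell(y)$, and choose $n\ge1$ with $L_{n-1}\le L\le L_n$. The projection $P_K$ acts coordinatewise, so $w_i\ge y_i$ for all $i$. Also $y_n\le2^nL\le2^nL_n$, which gives $w_n=y_n+2^{-n}$. Hence

$$\ell(w)\ge L+4^{-n}=L+2g(L_{n-1})\ge L+2g(L)\ge z+2g(z).$$

The last step holds because $t+2g(t)$ is nondecreasing and $z\le L$. Therefore $\ell(y')\ge\ell(w)-g(z)\ge z'$.

*$T$ is nonexpansive.* Take $(z,y),(\bar z,\bar y)\in C$ and put $d=|g(z)-g(\bar z)|$. Since $g$ is decreasing and $\frac12$-Lipschitz,

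$$|z'-\bar z'|=|z-\bar z|-d.$$

For $0\le\theta\le1$ the mapping $I-\theta Q=(1-\theta)I+\theta(I-Q)$ is nonexpansive in $\ell_2$, as is $P_K$. Since $Q$ takes its values in the unit ball,

$$|y'-\bar y'|\le|y-\bar y|+\eta d.$$

So the first term of the norm decreases by $\eta d$, while the second increases by at most $\eta d$.

*The estimate for $k_T$.* Let $\pi(z,y)=y$. Every bounded $U\subset X_\eta$ satisfies $\alpha(U)=\alpha(\pi U)$, because $\pi$ is nonexpansive and $U$ lies in the sum of $\{0\}\times\pi U$ and a compact segment. For $(z,y)\in C\cap B_R$ we have $z\le R$ and $|w|\le R+1$. Hence $y'\in[0,kw]$, where

$$k=1-\frac{\eta g(R)}{R+1}<1.$$

For $U\subset C\cap B_R$ it follows that

$$\pi T(U)\subset\operatorname{co}\big(\{0\}\cup kP_K(\pi U+v)\big).$$

Thus $k_T(R)\le k$. By (6.1), $k\le1-\omega(R)/R$ for $R\ge L_1$. An EFE exists by Lemma 2.2. □

For a Hilbert norm no rate is needed. The proof uses the well known computation of $\alpha$ on weakly convergent sequences (see [2]). By Ray's theorem [17], the word "condensing" cannot be omitted below.

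**Proposition 6.2.** *If $X$ is a Hilbert space and $C$ contains no half-line, then every condensing nonexpansive $T\colon C\to C$ has a fixed point.*

*Proof.* Otherwise Lemma 2.2 gives points with $1\le\|x_n\|\to\infty$ and $Tx_n=\mu_nx_n$, $\mu_n>1$. Put $u_n=x_n/\|x_n\|\in C$. Then

$$\langle Tu_n,u_n\rangle\ge\langle Tx_n,u_n\rangle-\|x_n-u_n\|\ge1.$$

A nonzero weak cluster point of $(u_n)$ would generate a half-line in $C$, so $u_n\rightharpoonup0$. Pass to a subsequence such that $|\langle u_n,u_m\rangle|\le1/m$ for $n<m$, $Tu_n\rightharpoonup w$ and $\|Tu_n-w\|\to\rho$. Then $\alpha(\{u_n\})=\sqrt2$, and the displayed inequality gives $\rho\ge1$. Along every further subsequence, $\lim_n\lim_m\|Tu_n-Tu_m\|=\sqrt2\rho$. Hence $\alpha(\{Tu_n\})\ge\sqrt2$, and $T$ is not condensing. □

Finally, the Lipschitz constant $1$ in Theorem 5.1 cannot be increased on any unbounded set.

**Proposition 6.3.** *If $C$ is unbounded and $\varepsilon>0$, there is a completely continuous $(1+\varepsilon)$-Lipschitz mapping $T\colon C\to C$ with $\|Tx\|=\|x\|+1$ for all $x\in C$.*

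*Proof.* Let $\Lambda=e^{32/\varepsilon}$. Choose $x_n\in C$, $n\ge0$, with $\|x_n\|\ge8\Lambda^{n+1}$, and put $u_n=x_n/\|x_n\|$. The three pairwise sums of three unit vectors cannot all have norm less than $\frac12$. By Ramsey's theorem we may therefore pass to a subsequence with $\|u_n+u_{n+1}\|\ge\frac12$ for all $n$.

Put $w(n+\theta)=(1-\theta)u_n+\theta u_{n+1}$ for $0\le\theta\le1$. Then $w$ is $2$-Lipschitz, and

$$\|w(n+\theta)\|\ge\max\{|1-2\theta|,\ \tfrac14-|1-2\theta|\}\ge\tfrac18.$$

So $u=w/\|w\|$ is $32$-Lipschitz. For $r\ge1$ let $\gamma(r)=r\,u(\log_\Lambda r)$. If $\Lambda^n\le r\le\Lambda^{n+1}$, then $8r\le\min\{\|x_n\|,\|x_{n+1}\|\}$, and hence $\gamma(r)\in\operatorname{co}\{0,x_n,x_{n+1}\}\subset C$. For $1\le r<r'$,

$$\|\gamma(r')-\gamma(r)\|\le r'-r+\varepsilon r\log(r'/r)\le(1+\varepsilon)(r'-r).$$

The mapping $Tx=\gamma(\|x\|+1)$ has the required properties. □

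**Comments.** For nonexpansive mappings of directionally bounded sets, the hypothesis $k<1$ supplies both the compactness and the a priori bound needed in the method of exceptional families. Theorem 6.1 and Proposition 6.2 show that, below the rate $1/R$, the existence of this bound can be changed by an arbitrarily small change of the norm. We do not know a description of the Banach spaces in which every condensing nonexpansive self-mapping of a directionally bounded closed convex set has a fixed point.
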